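# Optimal sequential discovery of shared species in two areas

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two areas are surveyed to compare their species, a limited number of observations must be divided between them. Existing methods predict how many shared species a given division will reveal. We ask where each observation should be taken when the choice may depend on what has been found so far. If the species proportions are known, it is optimal, for every budget, to sample the area with the larger probability of an immediate shared discovery. Our main result concerns the Vector of Finite Dirichlet Processes, under which both the proportions and the number of species are unknown. With the usual shifted Poisson prior, this myopic rule is Bayes-optimal for all prior means, observed samples and budgets if and only if the two Dirichlet parameters satisfy $\gamma_1+\gamma_2\le1$. The proof rests on log-concavity properties of the coefficients of the partition law. We also show that, for all parameter values, fixing the two sample sizes in advance loses on average fewer than six shared species, however large the survey.

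## 1 Introduction

Ecologists often compare two areas through the species they have in common. A species counts as shared only after it has been found in both, so the yield of a survey depends on how the effort is divided. This division need not be settled in advance: after identifying a specimen, one may decide where to collect the next. In principle, the best way of doing so requires backward induction and changes with the remaining budget. The same problem arises in matching the records of two databases or in comparing two sequence libraries.

### 1.1 Designs for distinct species

For a single area, Rasmussen and Starr (1979) studied when to stop searching for new species. For several known populations with disjoint supports, Bubeck et al. (2013) proved that it is optimal to sample the one with the largest missing mass, and they showed by example that this can fail when supports overlap. See also Chen et al. (2018) for disjoint uniform populations. With overlaps, submodularity gives guarantees up to a constant factor, both for the myopic rule (Golovin and Krause, 2011) and for fixed designs (Asadpour and Nazerzadeh, 2016). In Bayesian nonparametrics, Battiston et al. (2018) and Franzolini et al. (2025) proposed bandit strategies for discovering distinct species and assessed them numerically.

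### 1.2 Designs for shared species

These results do not apply to shared species. Their number is not submodular, since an observation in one area makes observations in the other more valuable.

Yue and Clayton (2012) studied when to stop sampling pairs of observations, one from each area, and Chao et al. (2017) gave Good–Turing estimators of the corresponding discovery probability. Colombi et al. (2025) derived the exact predictive law of the number of new shared species, for additional samples of any prescribed sizes, under the Vector of Finite Dirichlet Processes (Vec-FDP). Stolf et al. (2026) obtained such a law for incidence data. In these works, the division of effort is given. We are not aware of earlier results on its optimal sequential choice.

### 1.3 Summary of the contribution

We address the question: "In which area should the next observation be taken, in order to end the survey with as many shared species as possible?" Since much of the benefit of an observation is collected later and in the other area, one may expect that looking ahead is essential.

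We show that it is unnecessary for any two known communities. Under the Vec-FDP, observations also carry information on the number of species, and the answer changes at the threshold $\gamma_1+\gamma_2=1$. Up to this threshold, the optimal design is explicit and does not depend on the budget. On both sides of it, we bound the loss of the best fixed design by a constant.

Section 2 introduces the model and the designs. Sections 3 and 4 treat sequential and fixed designs, respectively, and Section 5 contains a discussion. The longer proofs are in the Supplementary materials.

## 2 Vec-FDP and sampling designs

Given two discrete distributions $(P_1,P_2)$, let $X_{j,1},X_{j,2},\ldots$ be independent observations from $P_j$, for $j=1,2$. Under the Vec-FDP prior,
$$P_j=\sum_{i=1}^M w_{j,i}\delta_{\tau_i},$$
where $M$ has probability mass function $q_M$ on the positive integers. Given $M$, the atoms are independent draws from a diffuse law, and the two weight vectors are independent of the atoms and of each other, with laws $\operatorname{Dir}_M(\gamma_j,\ldots,\gamma_j)$. Colombi et al. (2025) take $M\sim\operatorname{Pois}_1(\Lambda)$, meaning that $M-1$ is Poisson with mean $\Lambda$. Throughout, $\gamma_1,\gamma_2$ and $q_M$ are fixed.

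Let $A_a$ and $B_b$ be the sets of species among the first $a$ observations of area 1 and the first $b$ of area 2, and let $\mathcal F_{a,b}$ be the $\sigma$-field of these observations. We write
$$\mathcal S_{a,b}=|A_a\cap B_b|,\qquad r=|A_a\cup B_b|,\qquad r_1^*=|A_a\setminus B_b|,\qquad r_2^*=|B_b\setminus A_a|.$$
With $(x)_n$ and $(x)_{n\downarrow}$ denoting rising and falling factorials, the coefficients of the partition law are
$$V^r_{a,b}=\sum_{k\ge r}\frac{(k)_{r\downarrow}\,q_M(k)}{(\gamma_1k)_a(\gamma_2k)_b}.\tag{1}$$
The posterior probability of $M=k$ is proportional to the $k$th term of this series (Colombi et al., 2025, Section 4.1). Hence the posterior mean of $M$, denoted by $\mu^r_{a,b}$, satisfies
$$\mu^r_{a,b}=r+\frac{V^{r+1}_{a,b}}{V^r_{a,b}},\qquad \gamma_2\mu^r_{a,b}+b-1=\frac{V^r_{a,b-1}}{V^r_{a,b}}.\tag{2}$$

### 2.1 Sequential designs and the myopic rule

A sample $\mathbf X$ of sizes $n_1,n_2\ge1$ has been observed, and $m$ further observations are available. Let $T=n_1+n_2+m$. A *design* selects the area of each further observation as a function of the data collected before it. If $N$ is the final sample size in area 1, the *value* of the design is $E(\mathcal S_{N,T-N}\mid\mathbf X)$. A design is *optimal* if it maximises the value, and *fixed* if $N$ depends on $\mathbf X$ alone.

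At sample sizes $(a,b)$, the difference between the two probabilities of an immediate shared discovery is
$$D_{a,b}=\mathbb P(X_{1,a+1}\in B_b\setminus A_a\mid\mathcal F_{a,b})-\mathbb P(X_{2,b+1}\in A_a\setminus B_b\mid\mathcal F_{a,b}).$$
The *myopic rule* samples area 1 if $D_{a,b}>0$ and area 2 if $D_{a,b}<0$. Ties are broken arbitrarily.

Under the Vec-FDP and given $M$, each species outside $A_a$ is the next one drawn in area 1 with probability $\gamma_1/(\gamma_1M+a)$. Therefore $D_{a,b}=(r_2^*\gamma_1V^r_{a+1,b}-r_1^*\gamma_2V^r_{a,b+1})/V^r_{a,b}$. By Equation (2) and its counterpart for area 1, $D_{a,b}$ has the sign of
$$r_2^*\Big(\hat M+\frac b{\gamma_2}\Big)-r_1^*\Big(\hat M+\frac a{\gamma_1}\Big),\qquad \hat M=\mu^r_{a+1,b+1}.\tag{3}$$

## 3 Optimal sequential designs

### 3.1 Known communities

We begin with a decomposition that holds for any joint law of the two sequences. Its second part is a two-parameter analogue of the monotone case of optimal stopping (Chow et al., 1971). The view of a design as a path in a partially ordered time set is from Mandelbaum and Vanderbei (1981).

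**Proposition 1.** *The value of a design equals*
$$E(\mathcal S_{n_1,n_2+m}\mid\mathbf X)+\sum_{a=n_1}^{n_1+m-1}E\big(\mathbb I(N>a)\,D_{a,T-1-a}\mid\mathbf X\big).\tag{4}$$
*Suppose that, almost surely, for all $a\ge n_1$ and $b\ge n_2$,*
$$D_{a,b}\ge0\ \Rightarrow\ D_{a,b+1}\ge0,\qquad D_{a,b}\le0\ \Rightarrow\ D_{a+1,b}\le0.\tag{5}$$
*Then the myopic rule is optimal for every $m$, and its value is*
$$E(\mathcal S_{n_1,n_2+m}\mid\mathbf X)+\sum_{a=n_1}^{n_1+m-1}E\big(D^+_{a,T-1-a}\mid\mathbf X\big).\tag{6}$$

The proof is in Section S3.1. Condition (5) says that the better area remains the better one, whatever is observed in the other.

If $P_1$ and $P_2$ are known, then $D_{a,b}=P_1(B_b\setminus A_a)-P_2(A_a\setminus B_b)$. Under the Vec-FDP with known $M$, we have $D_{a,b}=r_2^*/(M+a/\gamma_1)-r_1^*/(M+b/\gamma_2)$. Along every sample path, both expressions are nonincreasing in $a$ and nondecreasing in $b$. This proves the following result.

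**Theorem 3.1.** *The myopic rule is optimal, for every observed sample and budget, when $P_1$ and $P_2$ are arbitrary known discrete distributions. The same holds under the Vec-FDP with known $M$, for all $\gamma_1,\gamma_2>0$.*

In contrast with the case of distinct species, no assumption on the supports is needed.

### 3.2 Unknown number of species

When $M$ is unknown, an observation in either area moves $\hat M$, and could thereby reverse the sign in Equation (3). Our main result determines when this can happen.

We call $M-1$ *ultra-log-concave* if the sequence $(k-1)!\,q_M(k)$, $k\geq1$, is log-concave with no internal zeros. This includes $\operatorname{Pois}_1(\Lambda)$, its truncations to intervals, and the shifted binomial laws.

**Theorem 3.2.** *Consider the Vec-FDP prior.*

*(i) If $\gamma_1+\gamma_2\le1$ and $M-1$ is ultra-log-concave, then the myopic rule is optimal for every observed sample and budget.*

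*(ii) If $\gamma_1+\gamma_2>1$, then there are $\Lambda>0$ and an observed configuration of positive probability for which, under $M\sim\operatorname{Pois}_1(\Lambda)$, the myopic rule is strictly suboptimal with $m=2$.*

The proof is in Sections S3.2 and S3.3. Part (i) depends on the following bounds for the effect of one observation on the estimated richness, which are proved in Section S2.

**Proposition 2.** *Under the assumptions of Theorem 3.2(i), let $a,b\ge2$ and $r\ge1$. Whenever the posterior means involved are defined,*
$$\mu^r_{a,b}-1/\gamma_2\le\mu^r_{a,b+1}\le\mu^r_{a,b},\tag{7}$$
$$\mu^r_{a,b}\le\mu^{r+1}_{a,b}\le(1+1/r)\,\mu^r_{a,b}.\tag{8}$$

By Equation (2), these bounds imply that $V^r_{a,b}/(r-1)!$ is log-concave in each of $a$, $b$ and $r$. The threshold arises because the $V$ coefficients are integrals of a function of $x_1^{\gamma_1}x_2^{\gamma_2}$, and this product is concave exactly when $\gamma_1+\gamma_2\le1$. Beyond the threshold, the posterior of $M$ can be log-convex on a long interval around its mean, and one observation can then move that mean arbitrarily far.

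The condition $\gamma_1+\gamma_2\le1$ holds in all three Dirichlet settings simulated by Colombi et al. (2025). It also holds for their average marginal likelihood estimates in four of the six reported scenarios.

For their ants data, $(n_1,n_2)=(934,2235)$ and $(r_1^*,r_2^*)=(7,13)$. Expression (3) is then positive whenever $\gamma_2\le4.4\,\gamma_1$, whatever $\Lambda$ is. If also $\gamma_1+\gamma_2\le1$, it is optimal to collect the next ant in the first area, Bosco Bovedo, however long the survey is to last.

### 3.3 Comparison with distinct species

For the multi-armed problem mentioned in the discussion of Colombi et al. (2025), where the target is the global number of distinct species, the optimal design does not use the observed species at all.

**Proposition 3.** *Consider the Vec-FDP with any number of areas, any $\gamma_j>0$ and any $q_M$. Always sampling an area with the smallest ratio of current sample size to $\gamma_j$ makes the final global number of distinct species stochastically largest among all designs.*

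The proof is in Section S3.4. This schedule is Adams's method of apportionment (Balinski and Young, 1982), with the $\gamma_j$'s in place of population sizes.

## 4 Fixed designs

The formulas of Colombi et al. (2025) evaluate every fixed design, so the best one is easily found. Let $\Delta(\mathbf X)$ be the value of an optimal design minus that of the best fixed design.

**Theorem 4.1.** *(i) In both settings of Theorem 3.1, $\Delta(\mathbf X)\le1$ for every observed sample and budget.*

*(ii) Under the Vec-FDP with $\operatorname{var}(M)<\infty$, for all $\gamma_1,\gamma_2,n_1,n_2$ and $m$,*
$$E\,\Delta(\mathbf X)\le\frac72+\frac{2\operatorname{var}(M)}{E(M)}.\tag{9}$$
*In particular, $E\,\Delta(\mathbf X)<11/2$ if $M\sim\operatorname{Pois}_1(\Lambda)$.*

The proof is in Section S4. Under the Poisson prior, the loss is thus bounded even when the number of discoveries is of order $m$. The dispersion term cannot be dropped. Section S4.3 gives two-point priors for which both sides of Equation (9) are of order $m$.

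## 5 Discussion

One-step-ahead discovery probabilities say little about when a survey should end. We have shown that they can nevertheless determine exactly where it should continue.

This property is specific to two areas. Consider three known areas, each containing species $x$ and $y$ in proportions $0.1$ and $0.9$, and count the species seen in all three. Suppose that $x$ has been seen only in areas 1 and 2, and $y$ only in area 3. With two further observations, the myopic rule starts in area 3 and gains $0.19$ species on average, whereas sampling areas 1 and 2 gains $0.81$.

Some questions remain open. The samples used in Theorem 3.2(ii) are very unusual under the prior, and we have not bounded the loss of the myopic rule above the threshold. We do not claim that the constants in Theorem 4.1 are the best possible. Finally, our results allow the parameters to be estimated from $\mathbf X$ and then held fixed in Theorem 3.2, but they do not cover learning them during the survey.

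---

# Supplementary materials

## S1 Review of log-concavity

We use the theorem of Prékopa (1973): if $F(x,y)$ is a nonnegative log-concave function on a product of Euclidean spaces, then $\int F(x,y)\,dx$ is log-concave in $y$.

The next lemma is also known. It follows from the variability ordering of Whitt (1985), and part (c) goes back to Karlin et al. (1961). We include the short proof. Log-concave sequences are understood to have no internal zeros.

**Lemma S1.** *Let $(g_l)_{l\ge0}$ be log-concave, and let $Y$ have finite mean.*

*(a) If $\mathbb P(Y=l)\propto g_l/l!$, then $E\{Y(Y-1)\}\le(EY)^2$.*

*(b) If $\mathbb P(Y=l)\propto g_l\,(r+l-1)!/l!$, then $E\{Y(Y-1)\}\le(1+1/r)(EY)^2$.*

*(c) Let $f\not\equiv0$ be continuous and log-concave on $[0,1]$. Put $J_0(f)=f(0)$ and $J_s(f)=\int_0^1y^{s-1}f(y)\,dy/\Gamma(s)$ for $s>0$. Then $J_sJ_{s+2}\le J_{s+1}^2$ for all $s\ge0$.*

*Proof.* Suppose that $Y,Y'\geq0$ have equal means and that the law of $Y$ has a log-concave density $g$ with respect to that of $Y'$. The set $\{g\ge1\}$ is an interval, with endpoints $u\le v$. If $v<\infty$, integrating $(y-u)(y-v)\{g(y)-1\}\le0$ against the law of $Y'$ gives $EY^2\le EY'^2$. If $v=\infty$, the nonnegative function $(y-u)\{g(y)-1\}$ has integral zero, so the two laws coincide.

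For (a) and (b), we may assume $EY>0$. Take $Y'$ with the same mean, Poisson in (a) and negative binomial with shape $r$ in (b). For (c), let $Y$ have density proportional to $y^{s-1}f(y)$, and take $Y'$ gamma with shape $s$. Then $EY^2\le(1+1/s)(EY)^2$, which is the claim for $s>0$. Letting $s\downarrow0$ gives the remaining case. ∎

## S2 Analysis of the $V$ coefficients: proof of Proposition 2

Increasing $b$ by one multiplies the posterior weights by the decreasing function $1/(\gamma_2k+b)$. Increasing $r$ by one multiplies them by the increasing function $k-r$. This gives the upper bound in (7) and the lower bound in (8).

For the other two bounds, put $c_k=(k-1)!\,q_M(k)$, $\kappa_n(x)=(1-x)^{n-2}/(n-2)!$ and $z(x_1,x_2)=x_1^{\gamma_1}x_2^{\gamma_2}$. Since $\gamma_1+\gamma_2\le1$, the function $z$ is concave on $[0,1]^2$. The beta integral gives $1/(s)_n=s^{-1}\int_0^1x^s\kappa_n(x)\,dx$ for $n\ge2$. Thus the $k$th term of $\gamma_1\gamma_2V^r_{a,b}$ equals
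$$\frac{c_k}{(k-r)!}\int_0^1\!\!\int_0^1\frac{z(x_1,x_2)^k}{k}\,\kappa_a(x_1)\kappa_b(x_2)\,dx_1dx_2.\tag{S1}$$

*Lower bound in (7).* Define
$$G(y)=\sum_{l\ge0}c_{r+l}\frac{y^l}{l!},\qquad H(z)=\int_0^zy^{r-1}G(y)\,dy=\sum_{k\ge r}\frac{c_k\,z^k}{(k-r)!\,k}.$$
These series converge because $c_k$ grows at most geometrically. Lemma S1(a), with $g_l=c_{r+l}y^l$, gives $GG''\le(G')^2$, so $G$ is log-concave on $(0,\infty)$. By Prékopa's theorem, $H$ is log-concave too.

Since $H$ is increasing and $z$ is concave, $H\circ z$ is log-concave. So is $\kappa_a$, and a second application of Prékopa's theorem shows that the continuous function
$$f(y)=\int_0^1H\{z(x_1,1-y)\}\,\kappa_a(x_1)\,dx_1$$
is log-concave on $[0,1]$.

Summing (S1) over $k$ yields $\gamma_1\gamma_2V^r_{a,b}=J_{b-1}(f)$ for $b\ge2$. The identity also holds for $b=1$, because $(\gamma_2k)_1=\gamma_2k$. Lemma S1(c) now gives $V^r_{a,b-1}/V^r_{a,b}\le V^r_{a,b}/V^r_{a,b+1}$ for $b\geq2$. By Equation (2), this reads
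$$\gamma_2\mu^r_{a,b}+b-1\le\gamma_2\mu^r_{a,b+1}+b,$$
as required.

*Upper bound in (8).* The set $\{(x_1,x_2,y)\in[0,1]^3:y\le z(x_1,x_2)\}$ is convex. Hence the continuous function
$$\tilde f(y)=\int_0^1\!\!\int_0^1\mathbb I\{y\le z(x_1,x_2)\}\,\kappa_a(x_1)\kappa_b(x_2)\,dx_1dx_2$$
is log-concave. Writing $z^k/k=\int_0^zy^{k-1}dy$, we see that the double integral in (S1) equals $(k-1)!\,J_k(\tilde f)$.

The posterior probability that $M^\star=M-r$ equals $l$ is therefore proportional to
$$\frac{(r+l-1)!}{l!}\;c_{r+l}\,J_{r+l}(\tilde f).$$
The product of the last two factors is log-concave in $l$ by Lemma S1(c), so Lemma S1(b) applies. With expectations under this posterior,
$$\mu^{r+1}_{a,b}=\frac{E(MM^\star)}{EM^\star}=r+1+\frac{E\{M^\star(M^\star-1)\}}{EM^\star}\le\Big(1+\frac1r\Big)(r+EM^\star)=\Big(1+\frac1r\Big)\mu^r_{a,b}.\qquad∎$$

## S3 Proofs of the results in Section 3

### S3.1 Proof of Proposition 1

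Fix $a\in\{n_1,\ldots,n_1+m-1\}$ and let $b=T-1-a$. Every design observes exactly one of $X_{1,a+1}$ and $X_{2,b+1}$, and it observes the former exactly when $N>a$. Until it selects one of them, it has seen only observations that are $\mathcal F_{a,b}$-measurable. Therefore $\{N>a\}\in\mathcal F_{a,b}$.

Moreover, $E(\mathcal S_{a+1,b}-\mathcal S_{a,b+1}\mid\mathcal F_{a,b})=D_{a,b}$. Equation (4) follows by taking expectations in
$$\mathcal S_{N,T-N}=\mathcal S_{n_1,n_2+m}+\sum_{a=n_1}^{n_1+m-1}\mathbb I(N>a)\,(\mathcal S_{a+1,T-1-a}-\mathcal S_{a,T-a}).$$
In particular, no design has a value larger than (6).

Now assume (5) and follow the myopic rule. If $N>a$, the rule selected area 1 at some sizes $(a,b')$ with $b'\le b$. Then $D_{a,b'}\ge0$, and so $D_{a,b}\ge0$. If $N\le a$, it selected area 2 at some sizes $(a',b)$ with $a'\le a$, and so $D_{a,b}\le0$. Thus $\mathbb I(N>a)D_{a,b}=D^+_{a,b}$, and the rule attains (6). ∎

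### S3.2 Proof of Theorem 3.2(i)

By symmetry, it suffices to prove the first implication in (5). Suppose that, at sizes $a,b\ge1$,
$$r_2^*(\hat M+b/\gamma_2)\ge r_1^*(\hat M+a/\gamma_1).$$
Let $\hat M'=\mu^r_{a+1,b+2}$. By (7), $\hat M'+(b+1)/\gamma_2\ge\hat M+b/\gamma_2$ and $\hat M'\le\hat M$. Hence
$$r_2^*\{\hat M'+(b+1)/\gamma_2\}\ge r_1^*(\hat M'+a/\gamma_1).\tag{S2}$$

If $X_{2,b+1}\in A_a\cup B_b$, then $r$ and $r_2^*$ are unchanged and $r_1^*$ does not increase. Equations (3) and (S2) give $D_{a,b+1}\ge0$.

Otherwise, $r$ and $r_2^*$ increase by one, $r_1^*$ is unchanged, and the estimate in (3) becomes $\hat M''=\mu^{r+1}_{a+1,b+2}$. Since $r_2^*\le r$, we have $r_2^*+1\ge(1+1/r)r_2^*$. Using (S2) and both bounds in (8),
$$\begin{aligned}(r_2^*+1)\{\hat M''+(b+1)/\gamma_2\}&\ge(1+1/r)\,r_2^*\{\hat M'+(b+1)/\gamma_2\}\\&\ge(1+1/r)\,r_1^*(\hat M'+a/\gamma_1)\\&\ge r_1^*(\hat M''+a/\gamma_1).\end{aligned}$$
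Again $D_{a,b+1}\ge0$, and Proposition 1 concludes the proof. ∎

### S3.3 Proof of Theorem 3.2(ii)

Let $m=2$, and write $x^-=\max(-x,0)$. By Equation (4), the best designs starting in area 1 and in area 2 have the respective values
$$E(\mathcal S_{n_1+1,n_2+1}+D^+_{n_1+1,n_2}\mid\mathbf X),\qquad E(\mathcal S_{n_1+1,n_2+1}+D^-_{n_1,n_2+1}\mid\mathbf X).\tag{S3}$$
We construct a sample at which the myopic rule is tied but the second value is larger, and then perturb $\Lambda$.

*The sample.* Put $\gamma=\gamma_1+\gamma_2>1$ and fix $0<\varepsilon<(\gamma-1)/(2\gamma)$. For large $L$, let
$$n_1=\lceil\gamma_1(2+\varepsilon)L\rceil,\qquad n_2=\lceil\gamma_2L\rceil,\qquad\alpha=n_1/\gamma_1,\qquad\beta=n_2/\gamma_2.$$
Let $\mathbf X$ contain one species in area 1 and two other species in area 2, so that $r_1^*=1$, $r_2^*=2$ and $r=3$. Expression (3) equals $\hat M-(\alpha-2\beta)$, where $\hat M$ is the mean of
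$$\nu(k)\propto\frac{k\,\Lambda^k}{(k-3)!}\prod_{j=1}^2\prod_{l=0}^{n_j}\frac1{k+l/\gamma_j},\qquad k\ge3.$$
As $\Lambda$ ranges over $(0,\infty)$, this mean increases strictly and continuously from $3$ to $\infty$. Choose $\Lambda=\Lambda_0$ so that $\hat M=\alpha-2\beta=\varepsilon L+O(1)$.

*Starting in area 1.* If the next observation repeats the species of area 1, then $\hat M$ decreases and $\alpha$ increases, so (3) becomes negative. Any other outcome makes $r_1^*=r_2^*\geq1$, and (3) is then negative because $\beta<\alpha$. Thus $D^+_{n_1+1,n_2}=0$.

*The law $\nu$ is spread out.* Regard $\log\{\nu(k+1)/\nu(k)\}$ as a function of real $k$. Its derivative is
$$-\frac1{k-2}-\frac1{k(k+1)}+\sum_{j=1}^2\sum_{l=0}^{n_j}\frac1{(k+l/\gamma_j)(k+1+l/\gamma_j)}.$$
Set $k=yL$ and multiply by $L$. Uniformly in $y\in[\varepsilon/2,2\varepsilon]$, the result converges as $L\to\infty$ to
$$\frac{\gamma-1}{y}-\frac{\gamma_1}{y+2+\varepsilon}-\frac{\gamma_2}{y+1}\ge\frac{\gamma-1}{2\varepsilon}-\gamma>0.$$
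For large $L$, the sequence $\nu$ is therefore log-convex, and hence convex, on $[\varepsilon L/2,2\varepsilon L]$.

Let $h=\lfloor\varepsilon L/8\rfloor$. Sum the inequality $2\nu(k)\le\nu(k-2h)+\nu(k+2h)$ over the integers in $[\hat M-h,\hat M+h)$. The three intervals involved are disjoint, so the middle one has mass at most $1/3$. Under $\nu$, we thus have $|M-\hat M|\ge h$ with probability at least $2/3$.

*Starting in area 2.* With positive probability, the next observation repeats a species of area 2. Expression (3) then becomes $\hat M'-\hat M+2/\gamma_2$, where $\hat M'=\mu^3_{n_1+1,n_2+2}$.

Let $Y=M+\beta+1/\gamma_2$, with $M\sim\nu$. As $\hat M'$ is the mean of $M$ after reweighting by $1/Y$,
$$\hat M-\hat M'=EY-\frac1{E(1/Y)}.$$
Furthermore,
$$EY\;E(1/Y)-1=E\left\{\frac{(Y-EY)^2}{Y\,EY}\right\}.$$
Since $EY=(1+\varepsilon)L+O(1)$, the previous step bounds the right side below by a positive constant not depending on $L$. Hence $\hat M-\hat M'\to\infty$, and for large $L$ this outcome makes (3) negative.

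The second value in (S3) is therefore strictly larger than the first at $\Lambda_0$. By continuity, this remains true for $\Lambda$ slightly above $\Lambda_0$. There $D_{n_1,n_2}>0$, so the myopic rule starts in area 1 and is strictly suboptimal. ∎

### S3.4 Proof of Proposition 3

Condition on $M$, and let $u$ be the number of species not yet seen in any area. An observation from area $j$, at current size $l$, reduces $u$ by one with probability $up$, where $p=1/(M+l/\gamma_j)$. Its transition operator on $\{0,\ldots,M\}$ is
$$Q_p=I+pR,\qquad R\phi(u)=u\{\phi(u-1)-\phi(u)\}.$$
These operators commute. Since $up\le1$, they map nonincreasing functions to nonincreasing functions, and for such functions $Q_p\phi$ increases with $p$.

List the numbers $1/(M+l/\gamma_j)$, over all $j$ and $l\ge n_j$, as $p_1\ge p_2\ge\cdots$. We claim that, for nonincreasing $\phi$, no design gives the final $\phi(u)$ an expectation larger than $Q_{p_1}\cdots Q_{p_m}\phi(u)$.

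Condition on the first observation and use induction on $m$. The expectation is at most $Q_{p'_1}\cdots Q_{p'_m}\phi(u)$ for some $m$ entries of the list. Sorting these entries and raising them one at a time to $p_1,\ldots,p_m$ proves the claim. The stated rule runs through the list in order, for every $M$, and so attains the bound. ∎

## S4 Proofs of the results in Section 4

### S4.1 Proof of Theorem 4.1(i)

In both settings, a species $i\notin A_a$ is drawn next in area 1 with a deterministic probability $p_{1,i}(a)$, nonincreasing in $a$. It equals $P_1(\{i\})$ in the first setting. In the second, where we also condition on the atoms, it equals $1/(M+a/\gamma_1)$. Define $p_{2,i}(b)$ likewise.

The processes $(A_a)$ and $(B_b)$ are independent. The law of $(A_a)$ is that generated by independent draws, of which the $(a+1)$th yields species $i$ with probability $p_{1,i}(a)$ and nothing with the remaining probability. The same is true of $(B_b)$. Conditioning on $\mathbf X$ only replaces the initial draws by deterministic sets, so the argument below holds with or without this conditioning.

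Fix $(a,b)$, write $A=A_a$ and $B=B_b$, and define, for any two sets of species,
$$\Phi(U,U')=\sum_{i\in U'\setminus U}p_{1,i}(a)-\sum_{i\in U\setminus U'}p_{2,i}(b).$$
Then $D=D_{a,b}=\Phi(A,B)$, and $\Phi$ decreases in its first argument and increases in its second. The next inequality is in the spirit of Russo's (1981) formula, and it uses the negative dependence of occupancy indicators (Dubhashi and Ranjan, 1998).

**Lemma S2.** *For every bounded nondecreasing $\psi$,*
$$\operatorname{cov}\{D,\psi(D)\}\le E\psi\{\Phi(A_a,B_{b+1})\}-E\psi\{\Phi(A_{a+1},B_b)\}.$$

*Proof.* Fix a species $i$, and put $u=\mathbb P(i\notin A)$ and $v=\mathbb P(i\notin B)$. Let $A^0$ and $A^1$ have the laws of $A\setminus\{i\}$ given $i\notin A$ and given $i\in A$, respectively. If one of these events is null, give both sets the same law.

Conditioning on $i\notin A$ amounts to repeating each draw equal to $i$ until it differs from $i$, which can only enlarge $A\setminus\{i\}$. Thus $A^0$ is stochastically larger than the unconditional set, and hence than $A^1$. Define $B^0,B^1$ similarly and independently, and let $W^{xy}=\Phi(A^x,B^y)$. In the stochastic order,
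$$W^{01}\le W^{00}\le W^{10},\qquad W^{01}\le W^{11}.$$

Put $c=E\psi(W^{01})$ and
$$\eta_1=E\psi\{W^{01}+p_{1,i}(a)\}-c\ge0,\qquad\eta_2=E\psi(W^{00})-E\psi\{W^{00}-p_{2,i}(b)\}\ge0.$$
The conditional mean of $\psi(D)$ equals $c+\eta_1$ given $i\in B\setminus A$. It is at least $c-\eta_2$ given $i\in A\setminus B$, and at least $c$ in the other two cases. Therefore $E\psi(D)\ge c-v\eta_2$, and
$$\begin{aligned}\operatorname{cov}\{\mathbb I(i\in B\setminus A),\psi(D)\}&\le u(1-v)(\eta_1+v\eta_2)\\&\le u(1-v)\eta_1+uv\eta_2\\&=E\psi(D)-E\psi\{\Phi(A\cup\{i\},B)\}.\end{aligned}$$

Multiplying by $p_{1,i}(a)$ and summing over $i$ gives
$$\operatorname{cov}\Big\{\sum_{i\in B\setminus A}p_{1,i}(a),\,\psi(D)\Big\}\le E\psi(D)-E\psi\{\Phi(A_{a+1},B_b)\}.$$
Exchanging the areas and replacing $\psi(x)$ by $-\psi(-x)$ gives
$$-\operatorname{cov}\Big\{\sum_{i\in A\setminus B}p_{2,i}(b),\,\psi(D)\Big\}\le E\psi\{\Phi(A_a,B_{b+1})\}-E\psi(D).$$
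The sum of these two inequalities is the claim. ∎

Take $\psi(x)=\mathbb I(x>0)$. Since $\mathbb P(D>0)\,ED\le(ED)^+$, we have $ED^+-(ED)^+\le\operatorname{cov}\{D,\psi(D)\}$. Since the $p_{j,i}$ are nonincreasing, $\Phi(A_a,B_{b+1})\le D_{a,b+1}$ and $\Phi(A_{a+1},B_b)\ge D_{a+1,b}$. Hence
$$ED_{a,b}^+-(ED_{a,b})^+\le\mathbb P(D_{a,b+1}>0)-\mathbb P(D_{a+1,b}>0).$$
Along $a+b=T-1$ the right side telescopes, so
$$\sum_{a=n_1}^{n_1+m-1}\big\{ED^+_{a,T-1-a}-(ED_{a,T-1-a})^+\big\}\le1.\tag{S4}$$

The mean $E(D_{a,T-1-a}\mid\mathbf X)$ is nonincreasing in $a$. By Equation (4), the best fixed design therefore collects exactly the positive means. Comparison with (6) shows that $\Delta(\mathbf X)$ is the left side of (S4), computed given $\mathbf X$. ∎

### S4.2 Proof of Theorem 4.1(ii)

*Reduction to the value of knowing $M$.* Let $s_M(a)=E(\mathcal S_{a,T-a}\mid M)$. The increments $\delta_M(a)=s_M(a+1)-s_M(a)$ are the means of $D_{a,T-1-a}$ in the model with known $M$, so they are nonincreasing.

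Every design is also a design for that model. By (4) and (S4), its value averaged over $\mathbf X$ is at most $Es_M(n_1)+\sum_aE\{\delta_M(a)^+\}+1$, where $n_1\le a<n_1+m$. The best fixed design that ignores $\mathbf X$ attains $Es_M(n_1)+\sum_a\{E\delta_M(a)\}^+$. The differences between corresponding summands are nonnegative, so extending the sum to $0\le a<T$ gives
$$E\Delta(\mathbf X)\le1+E\max_{0\le a\le T}s_M(a)-\max_{0\le a\le T}Es_M(a).\tag{S5}$$

*A smooth approximation.* Fix an area $j$ and let $p(x)=1/(M+x/\gamma_j)$. Given $M$, the expected number of species unseen there after $a$ observations is $u(a)=M\prod_{l=0}^{a-1}\{1-p(l)\}$. Let
$$v(a)=M\exp\Big\{-\int_0^ap(x)\,dx\Big\}=M\{1-h_j(a/M)\},\qquad h_j(x)=1-(1+x/\gamma_j)^{-\gamma_j}.$$
Since $p$ decreases, $u\le v$. Since $-v'=pv$ decreases too, the difference $e=v-u$ satisfies
$$e(l+1)-e(l)\le p(l)v(l)-p(l+1)v(l+1).$$
Summing gives $0\le e\le p(0)v(0)=1$.

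By independence and symmetry, $s_M(a)$ is the product of the two expected local species counts, divided by $M$. It follows that
$$0\le s_M(a)-\tilde s_M(a)\le2,\qquad\tilde s_M(t)=M\,h_1(t/M)\,h_2\{(T-t)/M\}.\tag{S6}$$
Also $|\tilde s_M'|\le1$ on $[0,T]$.

*Planning with the prior mean.* Let $\bar M=EM$, and let $t_0\in(0,T)$ maximise $\tilde s_{\bar M}$. Put $x_1=t_0/\bar M$, $x_2=(T-t_0)/\bar M$ and $\rho=\bar M/M$. At the maximiser, $(\log h_1)'(x_1)$ and $(\log h_2)'(x_2)$ have a common value $\lambda$. Bounding the concave functions $\log h_j$ by their tangents gives
$$\max_t\tilde s_M(t)\le M\,h_1(x_1)h_2(x_2)\,e^{\lambda(\rho-1)(x_1+x_2)}.$$

On the other hand, $h_j(x)/x=\int_0^1(1+xy/\gamma_j)^{-\gamma_j-1}dy$ is log-convex, being a mixture of log-convex functions. The tangent to its logarithm at $x_j$ gives
$$h_j(\rho x_j)\ge\rho e^{1-\rho}\,h_j(x_j)\,e^{\lambda(\rho-1)x_j}.$$
Thus $\tilde s_M(t_0)\ge(\rho e^{1-\rho})^2\max_t\tilde s_M(t)$. Using $\tilde s_M\le M$, $1-e^{-x}\le x$ and $-\log\rho\le1/\rho-1$, we obtain
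$$\max_t\tilde s_M(t)-\tilde s_M(t_0)\le2M(\rho-1-\log\rho)\le\frac{2(M-\bar M)^2}{\bar M}.$$

Let $a_0$ be an integer nearest to $t_0$. By (S6) and the bound on $\tilde s_M'$,
$$E\max_as_M(a)\le Es_M(a_0)+\frac52+\frac{2\operatorname{var}(M)}{\bar M}.$$
Together with (S5), this proves (9). ∎

### S4.3 An overdispersed prior

Take $(\gamma_1,\gamma_2)=(1,2)$, $n_1=n_2=1$ and $T=24L$, and let $M$ equal $L$ or $6L$ with equal probabilities. Then $\operatorname{var}(M)/E(M)=25L/14$. Here
$$(\log h_1)'(x)=\frac1{x(1+x)},\qquad(\log h_2)'(y)=\frac8{y(y+2)(y+4)}.$$
These derivatives agree at $(x,y)=(2,2)$ and at $(14,10)$. By strict log-concavity, the unique maximisers of $\tilde s_{6L}$ and $\tilde s_L$ are $12L$ and $14L$, respectively.

By (S6), every deterministic split falls short of $E\max_as_M(a)$ by an amount of order $L$. Letting the split depend on $\mathbf X$ gains only $O(1)$, since the two initial observations coincide with probability at most $1/L$.

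Now consider the design that first brings area 1 to size $12L$. It stops sampling there if more than $L$ species have appeared in that area, and otherwise continues to size $14L$. If $M=L$, it always selects the right split. If $M=6L$, the count has mean at least $6L\,h_1(2)=4L$. The bounded differences inequality, applied to the independent draws of Section S4.1, shows that the wrong split is then selected with exponentially small probability. The design therefore attains $E\max_as_M(a)-O(1)$, and $E\Delta(\mathbf X)$ is of order $L$.
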